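# Ordering Quantum Circuits and Boltzmann Machines by the Sets They Single Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Hsieh, Liu and Tao ranked five generative models by expressive power: multilayer parameterized quantum circuits, deep Boltzmann machines, long range restricted Boltzmann machines, tensor network circuits, and short range restricted Boltzmann machines. We prove all four separations by one elementary method, which asks what sets of strings a model can make overwhelmingly more likely than the remaining strings. The four witnesses are unsatisfiability, satisfiability, equality and parity. As in the original argument, the first two separations assume that the polynomial hierarchy does not collapse, and the last two are unconditional. The proof uses no IQP circuits, postselection, counting classes or entanglement entropy. It allows arbitrary real weights and exponentially large multiplicative error.

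## I. Introduction

Much of the evidence that quantum computers can outperform classical ones concerns sampling: simple quantum circuits produce distributions that appear to be beyond classical reach [1]. This makes generative modeling a natural setting in which to compare the two. On the classical side stand restricted and deep Boltzmann machines (RBMs and DBMs). On the quantum side stand parameterized quantum circuits, of multilayer type (MPQCs) or tensor network type (TPQCs). The main theorem of Du, Hsieh, Liu and Tao [2, Theorem 3] ranks these models, at polynomial size, as

$$\text{MPQCs}>\text{DBMs}>\text{long range RBMs}>\text{TPQCs}>\text{short range RBMs}.$$

Their argument draws on several sources. For the first link, reviewed in detail by Zhai [3], they compile instantaneous quantum polynomial time (IQP) circuits into MPQCs. They then invoke the hardness theorem of [1], which rests on PostBQP = PP and Toda's theorem. The second link is quoted from Gao and Duan [4]. The other two use a toy example, a translation into matrix product states, and entanglement laws. These ingredients also need adapting, since [1] concerns efficient samplers, which Boltzmann machines need not be, and [4] concerns complex amplitudes.

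Other routes are known for individual links. Gao, Zhang and Duan [5] separate a quantum model from factor graphs by approximate counting and #P-hardness. Fujii et al. [6] avoid postselection by distinguishing zero from nonzero probabilities, using $\mathsf{NQP}=\mathsf{coC_=P}$ [7] and a Toda-type theorem [8]. Reinhart and De les Coves [9] separate deep from shallow machines with weights of polynomial bit length, using hard ground state energies and partition functions. Lin et al. [10] compare classical sequence models through the complexity of their supports. The arguments of [6, 9, 10] are the closest to ours.

We will show that one invariant suffices for the whole chain. A model *singles out* a set if it can make every member far more likely than every nonmember. For a Boltzmann machine, such a set is just a sublevel set of the minimum energy, so no partition function has to be estimated. Each link then needs one example.

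| Set | Singled out by | Not singled out by | Obstruction |
|---|---|---|---|
| A set encoding unsatisfiability | MPQCs | DBMs | no short certificates |
| Satisfiable formulas | DBMs | RBMs | no small circuits |
| Pairs of equal strings | long range RBMs | TPQCs | matrix rank |
| Strings of even parity | TPQCs | short range RBMs | XOR is not linearly separable |

## II. Definitions and Preliminaries

### A. Boltzmann Machines

A Boltzmann machine has visible units $v\in\{0,1\}^N$, hidden units $h\in\{0,1\}^M$, and an energy $H(v,h)$ that is a quadratic polynomial with arbitrary real coefficients. Its size is $N+M$. It generates $p(v)=\mathcal Z^{-1}\sum_h e^{-H(v,h)}$, where $\mathcal Z$ normalizes. Writing $E(v)=\min_h H(v,h)$, we have

$$e^{-E(v)}\le \mathcal Z\,p(v)\le 2^M e^{-E(v)}. \tag{1}$$

Replacing the sum by its largest term is the familiar tropical approximation [11, 12].

In a DBM the units form layers, the first being visible, and only consecutive layers are coupled. An RBM has one hidden layer. Thus $H=a(v)+\sum_j h_j\ell_j(v)$ for affine functions $a,\ell_j$, and

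$$E(v)=a(v)+\sum_j\min\{0,\ell_j(v)\}. \tag{2}$$

Following [2], an RBM is *short range* if each visible unit has $O(\log N)$ hidden neighbors. A *long range* RBM has no such restriction. Short range RBMs are special long range RBMs, which in turn are special DBMs.

### B. Parameterized Quantum Circuits

A circuit $U$ of single-qubit and CNOT gates on $N$ qubits generates $p(v)=|\langle v|U|0^N\rangle|^2$. Every qubit is measured, and qubit $i$ supplies $v_i$. The size is the number of gates.

An MPQC repeats one block layout with varying angles. We use only the block from Theorem 7 of [2]: a layer of arbitrary single-qubit gates followed by

$$F=\prod_{k=2}^N \mathrm{CNOT}_{1\to k}.$$

A TPQC arranges small blocks, each an adjustable circuit on its own qubits, as a staircase (matrix product state), a tree, or a multi-scale entanglement renormalization ansatz. The *width* of a block is the number of qubits it acts on. Our results hold for every layout with the following two properties.

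- **(T1)** The blocks connect all $N$ qubits.
- **(T2)** The blocks that touch both the first and the second half of the qubits have total width less than $N/2$.

The three standard layouts qualify for large $N$, even with blocks of width $O(\log N)$, since the total in (T2) is then $O(\log^2N)$. Condition (T2) also admits layouts with entanglement linear in $N$. Some restriction is necessary, because unrestricted nearest-neighbor circuits can simulate every MPQC.

### C. Boolean Circuits

A sequence of sets of strings is in $\mathsf{P/poly}$ if polynomial-size Boolean circuits decide membership. It is in $\mathsf{NP/poly}$ if such circuits verify certificates of membership.

We encode a 3-CNF formula on $n$ variables as $\varphi\in\{0,1\}^m$, where $m=8\binom n3$ and $\varphi_C=1$ means that clause $C$ is present. Let SAT and UNSAT be the sets of satisfiable and unsatisfiable formulas. Besides textbook facts, the proof uses two classical results.

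**Proposition 1** (Muroga [13]). *For every real affine function $\ell$ on $\{0,1\}^d$, there is an affine $\ell'$ with integer coefficients of $O(d\log d)$ bits such that $\ell(z)\le0$ if and only if $\ell'(z)\le 0$. Hence the test $\ell(z)\le0$ has a Boolean circuit of size $\mathrm{poly}(d)$.*

**Proposition 2** (Yap [14]). *If $\mathrm{UNSAT}\in\mathsf{NP/poly}$, that is, if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, then the polynomial hierarchy (PH) collapses to its third level.*

Proposition 1 is an application of Cramer's rule and serves only to remove any bound on the weights. Proposition 2 serves only to put the hypothesis in its customary form.

## III. Expressive Power of Parameterized Quantum Circuits

We consider families $q=(q_n)$ of distributions on $N$ bits, with $n\le N\le\mathrm{poly}(n)$. A model $\mathcal B$ *reproduces* $q$ if there is a polynomial $r$ such that, for all large $n$,

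$$2^{-r(n)}q_n(v)\le p_n(v)\le 2^{r(n)}q_n(v)\qquad\text{for all }v. \tag{3}$$

Here $p_n$ is generated by some member of $\mathcal B$ of size at most $r(n)$, or is a limit of distributions so generated. We write $\mathcal A>\mathcal B$ if polynomial-size members of $\mathcal A$ generate a family that $\mathcal B$ does not reproduce.

This is the kind of separation argued in [2] and made explicit in [3], with more freedom given to $\mathcal B$. The error factor may be exponential, whereas [2] allows $\sqrt2$. We admit limits because otherwise any distribution with a zero would trivially defeat all Boltzmann machines. Inclusions between the models are a separate matter, discussed in Section IV.

**Theorem 3.** *Unless PH collapses to its third level,*

$$\text{MPQCs}>\text{DBMs}>\text{long range RBMs}>\text{TPQCs}>\text{short range RBMs}.$$

*The last two separations hold unconditionally. The first also holds with DBMs replaced by arbitrary Boltzmann machines or by randomized Boolean circuits, and hence by any neural network that can be sampled in polynomial time.*

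*Proof.* By Proposition 4 below, it suffices to find, for each link, a set singled out by the model on the left but not by the model on the right. Theorems 7, 8, 9 and 10 supply these four sets. ∎

Define the *contrast* of a distribution $p$ on a nonempty proper subset $S\subset\{0,1\}^N$ by

$$\kappa(p,S)=\frac{\min_{v\in S}p(v)}{\max_{u\notin S}p(u)}\in[0,\infty],$$

with $0/0=0$. A family $(p_n)$ *singles out* $S=(S_n)$ if $\log\kappa(p_n,S_n)$ eventually exceeds every polynomial in $n$. A model singles out $S$ if some polynomial-size family of its members does. In particular, a family with support exactly $S$ singles out $S$.

**Proposition 4.** *If $\mathcal A$ singles out $S$ and $\mathcal B$ does not, then $\mathcal A>\mathcal B$.*

*Proof.* Let $q$ be a family from $\mathcal A$ that singles out $S$, and suppose (3) holds. Then $\kappa(p_n,S_n)\ge 2^{-2r(n)}\kappa(q_n,S_n)$, so $(p_n)$ singles out $S$. If $p_n$ is a limit, a close enough member of $\mathcal B$ has contrast at least $\min\{\kappa(p_n,S_n)/2,\,2^{2^n}\}$. Thus $\mathcal B$ singles out $S$, a contradiction. ∎

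The next theorem identifies the sets available to Boltzmann machines.

**Theorem 5.** *(a) Each class of Boltzmann machines above singles out $S$ if and only if it has polynomial-size members with $S_n=\{v:E(v)\le0\}$ for all large $n$.*

*(b) A set singled out by Boltzmann machines is in $\mathsf{NP/poly}$. A set singled out by RBMs is in $\mathsf{P/poly}$.*

*Proof.* (a) Once $\kappa>2^M$, inequality (1) gives $E(v)<E(u)$ for all $v\in S_n$ and $u\notin S_n$. Adding a constant to $H$ moves the dividing level to zero. Conversely, suppose $S_n=\{E\le0\}$, and rescale $H$ so that $E\ge2^n$ outside $S_n$. Then (1) gives $\kappa\ge2^{-M}e^{2^n}$.

(b) By (a), $v\in S_n$ if and only if some $h$ satisfies $H(v,h)\le0$. The energy is affine in the units and their pairwise products, so Proposition 1 gives a polynomial-size circuit that checks the certificate $h$. For an RBM, an optimal certificate is obtained by setting $h_j=1$ exactly when $\ell_j(v)\le0$. Proposition 1 computes these bits too. ∎

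On the quantum side, we first observe that the fixed block layout is no restriction. Extracting a targeted gate from two global gates is a standard compilation idea; compare [15].

**Proposition 6.** *Up to a global phase, every circuit of $g$ single-qubit and CNOT gates equals an MPQC with $O(g)$ blocks.*

*Proof.* Since $F^2=I$, two blocks implement any single-qubit gate. Let $R=\mathrm{diag}(1,i)$ and $k\ne1$. The operator $FR_kF$ multiplies $|v\rangle$ by $i^{v_1\oplus v_k}=i^{v_1+v_k}(-1)^{v_1v_k}$. Hence the controlled-$Z$ gate also takes two blocks:

$$\mathrm{CZ}_{1k}=(FR_k)(FR_1^\dagger R_k^\dagger).$$

Hadamard gates turn it into a CNOT between qubits $1$ and $k$, in either direction. Three such CNOTs swap the two qubits, and conjugating by a swap gives a CNOT between any pair. ∎

We now construct an amplitude that vanishes exactly on satisfiable formulas. The construction combines Valiant–Vazirani isolation [16], in the product form familiar from [8], with the Deutsch–Jozsa circuit [17], used as in [7]. Both steps are proved here.

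**Theorem 7.** *MPQCs single out a set that neither Boltzmann machines nor randomized Boolean circuits single out, unless PH collapses to its third level.*

*Proof.* For each $k=2,\dots,n+1$, choose $4m$ independent uniformly random affine maps $\mathbb F_2^n\to\mathbb F_2^k$. Let $A_1,\dots,A_t$ be their zero sets, where $t=4mn$. Let $c_j(\varphi)$ count the satisfying assignments of $\varphi$ in $A_j$.

If $\varphi$ has $W\ge1$ satisfying assignments, then $\mu=W2^{-k}$ lies in $[1/4,1/2]$ for one of these $k$. A random affine map takes pairwise independent uniform values. So each map with this $k$ satisfies

$$\Pr[c_j=1]\ \ge\ \mathbb E\,[c_j-c_j(c_j-1)]\ \ge\ \mu-\mu^2\ \ge\ 3/16 .$$

The probability that none of these $4m$ counts equals $1$ is at most $(13/16)^{4m}<2^{-m}$. There are only $2^m$ formulas, so we can fix the maps so that every satisfiable $\varphi$ has some $c_j(\varphi)=1$. Consequently

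$$\prod_{j=1}^t\bigl(1-c_j(\varphi)\bigr)=\begin{cases}1&\text{if }\varphi\in\mathrm{UNSAT},\\ 0&\text{if }\varphi\in\mathrm{SAT}.\end{cases} \tag{4}$$

To realize (4) as an amplitude, let $x\in\{0,1\}^n$ and define Boolean functions

$$f_j(\varphi,x,0)=[\,x\in A_j\text{ and }x\text{ satisfies }\varphi\,],\qquad f_j(\varphi,x,1)=[\,x\ne0^n\,].$$

They satisfy

$$\sum_{z\in\{0,1\}^{n+1}}(-1)^{f_j(\varphi,z)}=(2^n-2c_j)+(2-2^n)=2(1-c_j).$$

Take registers $\varphi,z_1,\dots,z_t$ and apply Hadamard gates to all their qubits. Next apply the phase $(-1)^{\sum_j f_j(\varphi,z_j)}$, by computing the exponent modulo 2 reversibly in work qubits, applying $Z$, and uncomputing. Finally apply Hadamard gates to $z_1,\dots,z_t$. This takes polynomially many single-qubit and CNOT gates, with no approximation [18], so it is a polynomial-size MPQC by Proposition 6. The outcome $(\varphi,0,\dots,0)$ has amplitude

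$$2^{-m/2-nt}\prod_{j=1}^t\bigl(1-c_j(\varphi)\bigr).$$

The circuit singles out its support $S$. By (4), $(\varphi,0,\dots,0)\in S$ if and only if $\varphi\in\mathrm{UNSAT}$. So $S\notin\mathsf{NP/poly}$ unless PH collapses to its third level, by Proposition 2. Theorem 5(b) now excludes Boltzmann machines.

For a Boolean circuit with $s$ fair coins, every nonzero probability is at least $2^{-s}$. Contrast above $2^s$ therefore forces its support to equal $S$. The coins then serve as a certificate, which again places $S$ in $\mathsf{NP/poly}$. ∎

A second hidden layer lets a Boltzmann machine search for a satisfying assignment.

**Theorem 8.** *DBMs with two hidden layers single out SAT. RBMs do not, unless PH collapses to its third level.*

*Proof.* The visible layer is $\varphi$, and the second hidden layer is an assignment $x\in\{0,1\}^n$. The first hidden layer has a unit $h_{C,\sigma}$ for each clause $C$ and each of the seven assignments $\sigma$ to its variables that satisfy it. Let $d_{C,\sigma}(x)$ count the variables of $C$ on which $x$ and $\sigma$ differ. This function is affine in $x$, so

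$$H=\sum_C\varphi_C+\sum_{C,\sigma}h_{C,\sigma}\bigl(d_{C,\sigma}(x)-\varphi_C\bigr)$$

is a DBM energy. Minimizing over $h_{C,\sigma}$ contributes $-1$ if $C$ is present and $x$ agrees with $\sigma$, and contributes $0$ otherwise. The minimum over the first hidden layer is therefore the number of clauses of $\varphi$ violated by $x$. Hence $\{E\le0\}=\mathrm{SAT}$, and Theorem 5(a) applies.

If RBMs singled out SAT, Theorem 5(b) would place SAT, and therefore UNSAT, in $\mathsf{P/poly}$. Proposition 2 gives the collapse. ∎

The third link is a quantitative form of the rank bound for equality in communication complexity [19].

**Theorem 9.** *Let $N=2n$. Long range RBMs single out $\mathrm{EQ}=\{(x,x):x\in\{0,1\}^n\}$, and TPQCs do not.*

*Proof.* For the RBM

$$H(x,y,h)=n+\sum_{i=1}^n(1-2h_i)(x_i+y_i-1),$$

the minimum energy $E(x,y)$ is the Hamming distance between $x$ and $y$. So Theorem 5(a) applies.

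Arrange the amplitudes of a TPQC in a $2^n\times2^n$ matrix $\Psi(x,y)$. Its rank is initially one and is unchanged by blocks inside either half. A block of width $w$ touching both halves has at most $w/2$ qubits in one of them. Expanding in matrix units on those qubits writes the block as a sum of at most $2^w$ product operators, so it multiplies the rank by at most $2^w$. By (T2), the final rank is less than $2^n$.

Contrast above $4^n$ on EQ would give $|\Psi(x,x)|>2^n|\Psi(x,y)|$ whenever $y\neq x$. Then $\Psi$ would be strictly diagonally dominant, hence of rank $2^n$. ∎

The last link uses the classical observation that a hyperplane cuts few edges of the cube [20], whose proof we include.

**Theorem 10.** *TPQCs of every layout single out the strings of even parity. Short range RBMs do not.*

*Proof.* By (T1), there is a spanning tree on the qubits in which every edge lies inside a block. For each edge $\{j,k\}$, let one such block apply $(I+iX_jX_k)/\sqrt2$, which is a single-qubit rotation between two CNOTs. Apply nothing else. Expanding the product gives one term for each of the $2^{N-1}$ sets of edges, and each term flips an even number of bits. Different sets flip different bits, because their symmetric difference is a nonempty forest and so has a leaf. The output is therefore uniform on the even strings.

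Suppose a short range RBM has $E\le0$ exactly on the even strings. Write $N=n+1$ and set

$$D(u)=E(u,1)-E(u,0),\qquad u\in\{0,1\}^n.$$

Then $D$ is positive on even $u$ and negative on odd $u$. It cannot be affine on any two-dimensional face of the cube, since an affine function has equal sums on the two diagonals.

If $v_N$ has $d$ hidden neighbors, (2) writes $D$ as a constant plus $2d$ terms $\pm\min\{0,\ell(u)\}$ with $\ell$ affine. Let $g(u)\in\{\pm1\}$ be the sign of one such $\ell$, counting zero as positive. In each coordinate $g$ is either nondecreasing or nonincreasing. So it changes on a fraction $|\mathbb E_u[g(u)(-1)^{u_i}]|$ of the edges in direction $i$. By Bessel's inequality the squares of these $n$ fractions sum to at most $1$, so their average is at most $1/\sqrt n$.

A random two-dimensional face has four edges, each uniformly distributed. With probability at least $1-8d/\sqrt n$, all $2d$ signs are therefore constant on it, and $D$ is affine there. For $d=O(\log N)$ and large $n$ this probability is positive, a contradiction. Theorem 5(a) completes the proof. ∎

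The same sets separate the nonadjacent pairs in the chain. Given the inclusions among Boltzmann machines, only two cases remain. MPQCs single out EQ by preparing $n$ Bell pairs, which separates them from TPQCs. Long range RBMs single out the even strings, as in [12], which separates them from short range RBMs. Indeed, with $s=\sum_iv_i$,

$$s\bmod 2=\sum_{i,j}\bigl(v_i+\min\{0,v_j-v_i\}\bigr)+4\sum_{\substack{1\le k\le N\\ k\text{ odd}}}\min\{0,k-s\}.$$

The first sum equals $s^2$, and the right side has the form (2).

## IV. Conclusion and Discussion

We have derived the ranking of [2] from one invariant and four examples. Inequality (1) replaces approximate counting, and the product (4) replaces IQP hardness and the theorems behind it. The result is also stronger: it tolerates arbitrary real weights, limits of models, and multiplicative error $2^{\mathrm{poly}(n)}$. Like the hardness result used in [2], it concerns multiplicative error. We make no claim about total variation distance, for which separations are available under different hypotheses [21].

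The symbol $>$ records a separation, and one may ask when an inclusion accompanies it. For the first link, the argument in [2] is a separation only, and we claim no more. For the second link the inclusion is immediate.

The fourth link is an inclusion when the RBM is geometrically local, meaning that each hidden unit sees a window of $w=O(\log N)$ consecutive visible units. Then $p(v_i\mid v_1,\dots,v_{i-1})$ depends on the past only through the preceding $w-1$ bits. A staircase of controlled rotations, with $2^{O(w)}$ gates per block, prepares $\sum_v\sqrt{p(v)}\,|v\rangle$ exactly.

The third link is not an inclusion between the sets of generated distributions, since a TPQC can output a point mass and an RBM cannot. There is also an example with full support. Start a staircase with a biased qubit, and let each block act as

$$|a,0,0\rangle\mapsto\tfrac12\sum_{x,y\in\{0,1\}}|x,y,a\oplus xy\rangle .$$

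With a suitable bias, it outputs uniform bits $x_1,y_1,\dots,x_n,y_n$, followed by a bit that equals $\sum_ix_iy_i\bmod2$ with probability $0.9$. Suppose an RBM were within a factor $2$ of this distribution. Its log-probability, with the last bit fixed, would determine the inner product modulo 2 with constant margin. Martens et al. [12] prove that this requires exponentially many hidden units or exponentially large weights. The ranking should therefore be read as a chain of separations, which is what Theorem 3 establishes.
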